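# The efficiency bound for sparse vector autoregression with unknown cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonconcave penalized estimators of a sparse vector autoregression (VAR) behave like least squares on the true support. This oracle is inefficient when the innovations are correlated. Generalized least squares (GLS) needs their $p\times p$ covariance, which cannot be estimated consistently once $p$ is comparable with the sample size $N$. We determine what can be achieved. For Gaussian VAR models of bounded degree, every well-conditioned innovation covariance and every limit $\gamma\in[0,\infty]$ of $p/N$, we find the exact local asymptotic minimax variance. It is the GLS variance with the precision matrix replaced by an explicit *effective precision*, built from the Marchenko–Pastur transform. It can lie strictly between the least squares and GLS variances, even when $p>N$. A single polynomial-time correction of the SCAD estimator attains the bound and gives valid confidence intervals. No sparsity or other structure of the covariance is assumed.

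**MSC 2010 subject classifications:** Primary 62M10, 62F12; secondary 62J07, 60B20.

**Keywords and phrases:** Vector autoregression, oracle property, local asymptotic minimaxity, seemingly unrelated regressions, random matrices.

## 1. Introduction

The main argument for nonconcave penalties such as SCAD is the oracle property [4]: nothing is lost asymptotically by not knowing the support. Zhu [19] proved this property for high dimensional VAR models, using the stability measures of [1], and studied how temporal and cross-sectional dependence affect the estimator. The oracle there is least squares on the true support. Its limiting covariance is a sandwich, which [19] estimates when $p=o(N)$.

A sparse VAR has different regressors in different equations, so it is a system of seemingly unrelated regressions [18]. Cross-sectional dependence is therefore a source of information, and least squares ignores it. For fixed $p$, feasible GLS recovers all of it. For large $p$ this leaves open the question behind the oracle property: *how accurately can the nonzero coefficients be estimated when the dependence is unknown?*

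Earlier work restricts either the covariance or the estimator. The likelihood-weighted Lasso is analyzed in [1] with a known covariance. Tan, Chiong and Moon [16] attain the GLS variance with a sparse precision matrix, strictly exogenous regressors and $p\log^2p=o(N)$. When $p/N\to\gamma<1$, weighting by an inverse sample covariance loses the classical factor $1-\gamma$ [13]. Nonlinear shrinkage [8, 9, 10] gives better weights, but its optimality is established within the class of rules that keep the sample eigenvectors. We know of no earlier result that identifies the best variance among all estimators, locally at a general covariance, when $p/N\not\to0$.

Our contribution has three parts.

(a) We define an effective precision $\boldsymbol\Omega_\gamma$ and prove that the GLS formula evaluated at $\boldsymbol\Omega_\gamma$ is a local asymptotic minimax lower bound for all estimators (Theorem 1).

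(b) We attain the bound with one estimator that knows neither the support nor the covariance (Theorem 2). It is never asymptotically worse than the oracle of [19]. The number of nonzero coefficients may exceed $N$, and inference does not need $p=o(N)$.

(c) We show which dependence can be exploited. Correlation with a few series can be used in full for every $\gamma$. Correlation spread thinly over many series can be used in full if $\gamma=0$, in part if $0<\gamma<\infty$, and not at all if $\gamma=\infty$.

The coefficients and the covariance are orthogonal parameters, so regular finite-dimensional submodels cannot give more than the GLS bound. We use a prior that rotates all but finitely many coordinates. The main step, Proposition 3, shows that the fine structure of the sample spectrum carries no further information. It needs neither local laws nor regularity of the limiting spectrum.

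Section 2 gives the model and the estimator, and Section 3 the theory. Section 4 evaluates the bound in examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Nonconcave penalization with a spectral correction

### 2.1. Model and notations

We observe $X_{1-d},\dots,X_N\in\mathbb R^p$ from the stationary model

$$X_t=A_1X_{t-1}+\dots+A_dX_{t-d}+\varepsilon_t=A\widetilde X_{t-1}+\varepsilon_t ,\tag{2.1}$$

where $d$ is fixed and the $\varepsilon_t$ are independent $N(0,\Sigma)$. The columns of $A=(A_1,\dots,A_d)$ are indexed by pairs (series, lag). Let $\mathcal S$ be the support of $A$ and $\mathcal S_i$ that of its $i$th row. Put $\Omega=\Sigma^{-1}$ and $\Gamma=\operatorname{cov}(\widetilde X_t)$.

The target is $\theta=\langle G,A\rangle=\operatorname{tr}(G^\top A)$. Here $G\ne0$ is a fixed array with finitely many nonzero entries, all in $\mathcal S$. Fix a constant $K>1$.

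**(C1)** (Stability) The matrix $\mathcal A(z)=I-\sum_jA_jz^j$ is invertible for $|z|\le1$. The eigenvalues of $\Sigma$, and of $\mathcal A^*(z)\mathcal A(z)$ for $|z|=1$, lie in $[K^{-1},K]$.

**(C2)** (Dimension and signal) We have $p\to\infty$, $p\le N^K$ and $p/N\to\gamma\in[0,\infty]$. Each row and column of $A$ has at most $K$ nonzero entries, and $\min_{\mathcal S}|a_{ij}|/\lambda_N\to\infty$, where $\lambda_N=N^{-1/2}\log N$.

By (C1), $\mathcal A(z)^{-1}$ is uniformly bounded on a disc of fixed radius larger than one. Together with [1, Proposition 2.3], this gives

$$\widetilde X_{t-1}=\sum_{h\ge1}\Psi_h\varepsilon_{t-h},\qquad\|\Psi_h\|\le Ce^{-ch},\qquad K^{-2}I\preceq\Gamma\preceq K^2I.\tag{2.2}$$

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, while $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. The matrix $B_{\mathcal S}$ is $B$ with its entries outside $\mathcal S$ set to zero, and $B^{(J)}$ is a principal submatrix. We identify $\mathbb R^J$ with the vectors supported on $J$. Positive constants $c,C$ may change from line to line.

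We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $\|\xi\|_{L^q}\le N^{o(1)}b$ for each fixed $q$, uniformly in any indices. This relation is preserved by products and by maxima over polynomially many terms.

Let $\mathcal Y,\mathcal X,\mathcal E$ have rows $X_t^\top,\widetilde X_{t-1}^\top,\varepsilon_t^\top$ for $1\le t\le N$, **all divided by $\sqrt N$**. Put $\widehat\Gamma=\mathcal X^\top\mathcal X$ and $W=\mathcal E^\top\mathcal E$. Let $\mathcal RB$ be the matrix supported on $\mathcal S$ with

$$(\mathcal RB)_{i,\mathcal S_i}=B_{i,\mathcal S_i}(\Gamma^{(\mathcal S_i)})^{-1}.$$

The sandwich variance of [19] for $\theta$ is then $V_{\rm LS}=\operatorname{tr}\{(\mathcal RG)^\top\Sigma(\mathcal RG)\Gamma\}$.

### 2.2. Measure of cross-sectional dependence

To state a limiting bound we let the models converge.

**(C3)** (Convergence) The eigenvalue distribution of $\Sigma$ converges weakly to a law $H$. Each fixed row and column of $A$ eventually has a fixed support, and its entries converge. For fixed $a$ and $j$, the vector $\Sigma^je_a$, padded with zeros, converges in $\|\cdot\|_\infty$.

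**Remark 1.** Every sequence satisfying (C1)–(C2) satisfies (C3) along a subsequence, after the series are renumbered. To see this, first list the series appearing in $G$. At stage $n$, append one new series, the neighbours in $\mathcal S$ of all listed series, and every $i$ with $|(\Sigma^j)_{ia}|\ge1/n$ for some listed $a$ and some $j\le n$. The size of each stage is bounded in $N$. Number the series in this order and take a diagonal subsequence.

If $\Sigma=\sum_i\sigma_iy_iy_i^\top$ is the spectral decomposition, the entries of $\sum_iy_iy_i^\top\delta_{\sigma_i}$ converge weakly. The limit $\nu$ is a measure on $[K^{-1},K]$ whose values are positive operators on $\ell_2$, with total mass $I$. The entrywise limits of $\Sigma$ and $\Omega$ are

$$\boldsymbol\Sigma=\int\sigma\,\nu(d\sigma),\qquad\boldsymbol\Omega=\int\sigma^{-1}\nu(d\sigma).$$

In general $\boldsymbol\Omega\ne\boldsymbol\Sigma^{-1}$. The difference is the joint effect of correlations that vanish individually.

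Each $\Psi_h$ has boundedly many nonzero entries per row and column, and its fixed rows and columns converge within fixed finite supports. Hence the columns of $\Gamma=\sum_h\Psi_h\Sigma\Psi_h^\top$ also converge in $\|\cdot\|_\infty$, to those of an operator $\boldsymbol\Gamma$.

We use the following facts for $0<\gamma<\infty$ [14, 15]. The eigenvalue distribution of $\mathcal E\mathcal E^\top$ converges almost surely to a compactly supported law $F$. For $z\in\mathbb C^+$, its transform $m(z)=\int(x-z)^{-1}F(dx)$ is the unique solution in $\mathbb C^+$ of

$$z=z_H(m):=-\frac1m+\gamma\int\frac{\sigma}{1+\sigma m}H(d\sigma).\tag{2.3}$$

The function $m$ extends continuously to $(0,\infty)$. There $F$ has density $f=\pi^{-1}\operatorname{Im}m$ and mass $\min(\gamma,1)$. Let $U=\{x>0:f(x)>0\}$. For $\gamma=0$ put $F=\delta_0$, $m(z)=-1/z$ and $U=\emptyset$.

For $\gamma<\infty$, define the **effective precision** by $u^\top\boldsymbol\Omega_\gamma u=u^\top\boldsymbol\Omega u-\delta(u)$, where

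$$\delta(u)=\int_U\inf_{w\in\ell_2}q_x(u,w)\,f(x)\,dx,\qquad q_x(u,w)=\int\frac{(u-\sigma w)^\top\nu(d\sigma)(u-\sigma w)}{\sigma\,|1+\sigma m(x)|^2}.\tag{2.4}$$

The choice $w=-u\operatorname{Re}m(x)$ gives $q_x\le u^\top\boldsymbol\Omega u$, so $\delta$ is a bounded quadratic form. For $\gamma=\infty$ set $\boldsymbol\Omega_\gamma=\boldsymbol\Sigma^{-1}$. For a finite set $J$ and $u\in\mathbb R^J$, let $\delta_J(u)\ge\delta(u)$ be (2.4) with $w$ restricted to $\mathbb R^J$. It depends only on $\nu^{(J)}$, $H$ and $\gamma$.

On square summable arrays carried by the limiting support, still denoted by $\mathcal S$, define

$$\mathcal I_\gamma B=(\boldsymbol\Omega_\gamma B\boldsymbol\Gamma)_{\mathcal S},\qquad V_\gamma=\langle G,\mathcal I_\gamma^{-1}G\rangle.\tag{2.5}$$

Using $\boldsymbol\Omega$ in place of $\boldsymbol\Omega_\gamma$ gives the variance $V_{\rm GLS}$ of an oracle that knows both $\mathcal S$ and $\Sigma$.

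### 2.3. The estimator

*Step 1: selection.* In each equation compute the Lasso, with loss $\frac12\|\mathcal Ye_i-\mathcal Xa\|^2$ and tuning parameter $N^{-1/2}(\log N)^{3/4}$. Then take one local linear approximation step [20] for the SCAD penalty with parameter $\lambda_N$. Call the result $\widehat A$ and its support $\widehat{\mathcal S}$. Define $\widehat{\mathcal R}$ from $\widehat{\mathcal S}$ and $\widehat\Gamma$.

*Step 2: control variates.* Let $\widehat{\mathcal E}=\mathcal Y-\mathcal X\widehat A^\top$, $\widehat\Sigma=\widehat{\mathcal E}^\top\widehat{\mathcal E}$ and $\widehat\tau_l=N^{-1}\operatorname{tr}\{(\widehat{\mathcal E}\widehat{\mathcal E}^\top)^l\}$. Put $r_N=\lceil\log\log N\rceil$ if $p\le N\log N$, and $r_N=0$ otherwise. For $0\le r\le r_N$ let

$$Z_r=\widehat\Sigma^r\widehat{\mathcal E}^\top\mathcal X,\qquad\widehat D_r=\sum_{l=0}^r\widehat\tau_l\widehat\Sigma^{r-l}.$$

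For a list $M=(M_0,\dots,M_{r_N})$ of $p\times dp$ matrices, define

$$\widehat\theta(M)=\langle G,\widehat A\rangle+\sum_r\langle M_r,Z_r\rangle,$$

$$\widehat V(M)=\Big\|\widehat\Sigma^{1/2}\Big\{\sum_r\widehat\Sigma^rM_r+\widehat{\mathcal R}\Big(G-\sum_r\widehat D_rM_r\widehat\Gamma\Big)\Big\}\widehat\Gamma^{1/2}\Big\|_F^2 .$$

*Step 3: weights.* Solve the convex quadratic program

$$\check M=\arg\min_{\|M\|_1\le\log N}\big\{\widehat V(M)+\|M\|_F^2/\log N\big\}.\tag{2.6}$$

Soft-threshold the entries of $\check M$ at $N^{-1/4}$ to get $\widehat M$. Report $\widehat\theta=\widehat\theta(\widehat M)$ and $\widehat V=\widehat V(\widehat M)$.

The idea of choosing a correction by minimizing its estimated variance is familiar from debiasing [7]. Here the powers of $\widehat\Sigma$ collect the dependence that is invisible in its individual entries.

## 3. Theoretical properties

### 3.1. Effective precision

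**Proposition 1.** *Assume (C1)–(C3).*

*(a) We have $\boldsymbol\Sigma^{-1}\preceq\boldsymbol\Omega_\gamma\preceq\boldsymbol\Omega$. If $0<\gamma<\infty$ and $u^\top\boldsymbol\Sigma^{-1}u<u^\top\boldsymbol\Omega u$, both inequalities are strict at $u$.*

*(b) For $0<\gamma<\infty$, we have $\boldsymbol\Omega_\gamma\succeq(1-\gamma)\boldsymbol\Omega$ and $\|\boldsymbol\Omega_\gamma-\boldsymbol\Sigma^{-1}\|\le C\gamma^{-1/2}$, with $C$ depending only on $K$.*

*(c) If $\nu=HI$ and $0<\gamma<\infty$, then $\boldsymbol\Omega_\gamma=\iota I$, where*

$$\iota=\int_U\frac{\{\gamma-1-2x\operatorname{Re}m(x)\}^2}{\gamma x}f(x)\,dx.\tag{3.1}$$

The proof is in Appendix A.2. Part (a) shows that $\mathcal I_\gamma$ is invertible.

### 3.2. Deviation bounds

The upper bound rests on an expansion of $Z_r$. Put

$$T_r=W^r\mathcal E^\top\mathcal X,\qquad\bar\tau_l=N^{-1}\mathrm E\operatorname{tr}\{(\mathcal E\mathcal E^\top)^l\},\qquad D_r=\sum_{l=0}^r\bar\tau_l\,\mathrm EW^{r-l}.$$

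**Proposition 2.** *Assume (C1)–(C2). On an event of probability tending to one, $\widehat{\mathcal S}=\mathcal S$, the matrix $\widehat A$ is the oracle least squares estimator, and*

$$\|\widehat A-A-\mathcal RT_0\|_\infty+\max_{r\le r_N}\|Z_r-T_r+D_r(\mathcal RT_0)\Gamma\|_\infty\prec N^{-1}.$$

The proof is in Appendix A.3. The lower bound rests on the next result, which says how much of $\Omega u$ no estimator can learn.

**Proposition 3.** *Let $0<\gamma<\infty$ and fix a finite set $J$. Let $\Sigma_0$ have eigenvalues in $[K^{-1},K]$, each of multiplicity at least $c_0p$ for a constant $c_0>0$. Suppose that its eigenvalue distribution and the $J\times J$ block of its spectral measure converge, and compute $\delta_J$ from these limits.*

*Let $O$ be uniform on the orthogonal matrices that fix $e_a$ for all $a\in J$. Let the innovations have covariance $\Sigma'=O\Sigma_0O^\top$, and put $\Omega'=\Sigma'^{-1}$ and $\bar\Omega=\mathrm E(\Omega'\mid W)$. Then, for every $u\in\mathbb R^J$,*

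$$\liminf_{N\to\infty}\mathrm E\|W^{1/2}(\Omega'-\bar\Omega)u\|^2\ge\delta_J(u).$$

The proof is in Appendix A.4.

### 3.3. Efficiency bound and oracle property

Let $\mathcal N_N(L)$ consist of the pairs $(A',\Sigma')$ such that $A'$ has support $\mathcal S$, $\|A'-A\|_F\le\lambda_N$, the eigenvalues of $\Sigma'$ lie in $[K^{-1},K]$, and

$$p^{-1}|\operatorname{tr}(\Sigma'^j-\Sigma^j)|\le1/L,\qquad\|(\Sigma'^j-\Sigma^j)e_a\|_\infty\le1/L\qquad(a,j\le L).\tag{3.2}$$

These are the neighbourhoods associated with the convergence in (C3). They shrink as $L$ grows. Define the local risk

$$R_N(\widetilde\theta;L,b)=\sup_{(A',\Sigma')\in\mathcal N_N(L)}\mathrm E_{A',\Sigma'}\min\{N(\widetilde\theta-\langle G,A'\rangle)^2,\,b\}.$$

**Theorem 1** (Efficiency Bound)**.** *Assume (C1)–(C3). For every $L$ and every $b>V_\gamma$,*

$$\liminf_{N\to\infty}\ \inf_{\widetilde\theta}R_N(\widetilde\theta;L,b)\ge V_\gamma(1-V_\gamma/b)^2.$$

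*The infimum is over all estimators, including those that use $\mathcal S$, $H$ and $\nu$.*

**Theorem 2** (Efficient Oracle Property)**.** *Assume (C1)–(C2).*

*(a)* (Sparsity) *$\mathrm P(\widehat{\mathcal S}=\mathcal S)\to1$.*

*(b)* (Asymptotic normality) *$\sqrt N(\widehat\theta-\theta)/\widehat V^{1/2}\to_dN(0,1)$, and $\widehat V\le V_{\rm LS}+o_p(1)$.*

*(c)* (Efficiency) *If (C3) also holds, then $\widehat V\le V_\gamma+o_p(1)$, and for every $b$,*

$$\lim_{L\to\infty}\limsup_{N\to\infty}R_N(\widehat\theta;L,b)\le V_\gamma .$$

The proofs are in Appendices B.1 and B.2. Letting $b\to\infty$ shows that **$V_\gamma$ is the exact local asymptotic minimax variance and that $\widehat\theta$ attains it**. By Remark 1, this covers every subsequential limit of models satisfying (C1)–(C2).

## 4. Examples

### 4.1. Localized dependence

Suppose that the columns of $\Sigma$ converge in $\ell_2$, as in the Toeplitz design $\Sigma_{ij}=\rho^{|i-j|}$ of [19]. Strong convergence passes to the inverses, so $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Hence $V_\gamma=V_{\rm GLS}$ for every $\gamma$. The estimator matches GLS without being told the structure.

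### 4.2. Generic eigenvectors

Suppose that the eigenvectors of $\Sigma$ are drawn uniformly at random, and that $0<\gamma<\infty$. Then $\nu=HI$ almost surely. With $\bar\sigma=\int\sigma\,dH$, in the limit

$$V_{\rm GLS}:V_\gamma:V_{\rm LS}=\Big(\int\sigma^{-1}dH\Big)^{-1}:\iota^{-1}:\bar\sigma .$$

The three values are distinct unless $H$ is a point mass. Thus the least squares oracle can be beaten and the GLS oracle cannot be matched. The minimizing $w$ in (2.4) is $u$ times the Ledoit–Péché shrinkage function for the precision matrix [8]. When $\gamma=1$, (3.1) is the free Fisher information [17] of the symmetrized singular value law of $\mathcal E$.

### 4.3. A closed form

Take $d=1$, $A=I/2$ and $\theta=a_{11}$. For $0<\rho<1$ let

$$\Sigma=I+\rho(e_1y^\top+ye_1^\top),\qquad y=(0,1,\dots,1)^\top/\sqrt{p-1}.$$

Every pairwise correlation tends to zero. Here $H=\delta_1$, the measure $\nu$ is diagonal, and $\nu_{11}=(\delta_{1-\rho}+\delta_{1+\rho})/2$. On $U$, equation (2.3) gives $|m|^2=1/x$ and $2\operatorname{Re}m=(\gamma-1-x)/x$. Therefore

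$$\inf_wq_x(e_1,w)=\frac{\rho^2x}{(1-\rho^2)\{\gamma(1-\rho^2)+\rho^2x\}},\qquad(\boldsymbol\Omega_\gamma)_{11}=\int\frac{F(dx)}{1-\rho^2+\rho^2x/\gamma}.$$

By (2.3) again, the limiting ratio $v=V_\gamma/V_{\rm LS}=1/(\boldsymbol\Omega_\gamma)_{11}$ is the positive root of

$$\gamma v^2+(\rho^2-\gamma)v=\rho^2(1-\rho^2).$$

For $\rho^2=0.8$ the values are as follows.

| $\gamma$ | 0 | 0.2 | 0.8 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|---|
| $V_\gamma/V_{\rm LS}$ | 0.200 | 0.246 | 0.447 | 0.512 | 0.712 | 1 |

## 5. Conclusion

The cost of not knowing the cross-sectional dependence is exactly the replacement of $\boldsymbol\Omega$ by $\boldsymbol\Omega_\gamma$. One quadratic program after nonconcave selection recovers all the remaining information.

The results use Gaussian innovations, bounded degrees and a minimum signal condition. Condition (C1) excludes strong factors, such as those in the block designs of [19]. The bound refers to the neighbourhoods (3.2), so additional structural knowledge of $\Sigma$ can lower it. The tuning sequences were chosen for the proofs, and we have not studied their finite sample performance.

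## Appendix A: Proof of the propositions

### A.1. Useful lemmas

By (C2), for all vectors $u,v$ and every $B$ supported on $\mathcal S$,

$$\begin{gathered}\|B\|\le K\|B\|_\infty,\qquad\|(uv^\top)_{\mathcal S}\|_1\le K\|u\|\|v\|,\\ \|(uv^\top)_{\mathcal S}\|_F\le K^{1/2}\min(\|u\|_\infty\|v\|,\|u\|\|v\|_\infty).\end{gathered}\tag{A.1}$$

The map $\mathcal R$ is self-adjoint and bounded in each entrywise norm.

The first lemma writes $\boldsymbol\Omega_\gamma$ as a projection. Its kernel is the eigenvector overlap kernel of [8].

**Lemma 1.** *Let $\gamma<\infty$.*

*(a) For $\sigma\in[K^{-1},K]$, the function $-1/[z\{1+\sigma m(z)\}]$ is the Stieltjes transform of a probability measure $\kappa_\sigma$ on a fixed interval $[0,C]$. With $\tau_l=\int x^ldF$, its moments satisfy*

$$P_0=1,\qquad P_{r+1}(\sigma)=\sigma\sum_{l=0}^r\tau_lP_{r-l}(\sigma).\tag{A.2}$$

*On $U$ it has density $\sigma f(x)/\{x|1+\sigma m(x)|^2\}$. Its remaining mass on $(0,\infty)$ is carried by $\{x:m(x)=-1/\sigma\}$.*

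*(b) For vector functions of $(x,\sigma)$ put $\langle\phi,\psi\rangle_*=\iint x\,\phi^\top\nu(d\sigma)\psi\,\kappa_\sigma(dx)$. In the resulting Hilbert space, let $\mathcal K$ be the closure of the polynomials in $x$ with finitely supported vector coefficients. Let $\Pi$ be the projection onto $\mathcal K$. Then*

$$u^\top\boldsymbol\Omega_\gamma u=\|\Pi(u/\sigma)\|_*^2.\tag{A.3}$$

*Proof.* (a) Since $\operatorname{Im}\{zm(z)\}\ge0$ on $\mathbb C^+$, the function maps $\mathbb C^+$ into itself. It is asymptotic to $-1/z$, and is real analytic on $\mathbb R\setminus[0,C]$. So it is such a transform. Expansion at infinity gives (A.2). The function extends continuously to the open set $\{x>0:m(x)\ne-1/\sigma\}$, and Stieltjes inversion there gives the other claims.

(b) By continuity it suffices to take $u\in\mathbb R^J$ with $J$ finite. Since $P_1(\sigma)=\sigma$, we have $\|u/\sigma\|_*^2=u^\top\boldsymbol\Omega u$. By compact support, polynomials are dense among the Borel functions $w(x)\in\mathbb R^J$ of finite norm. So $\|u/\sigma-w\|_*^2$ can be minimized separately at each $x>0$.

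Off $U$, the choice $w=-m(x)u$ contributes zero. On $U$, the integrand is $q_x(u,w)f(x)$. The minimum is therefore $\delta_J(u)$, which decreases to $\delta(u)$ as $J\uparrow\mathbb N$. ∎

The projection of $u/\sigma$ onto the constant functions is $\boldsymbol\Sigma^{-1}u$, with squared norm $u^\top\boldsymbol\Sigma^{-1}u$. Hence (A.3) also holds for $\gamma=\infty$, if we then take $\kappa_\sigma=\delta_\sigma$ and let $\mathcal K$ consist of the constants.

The next lemma collects standard Gaussian estimates [2, 11, 12].

**Lemma 2.** *Let $f_1,f_2,f_3$ be centered polynomials of a standard Gaussian vector. Then $\|f_1\|_{L^q}\le C_q\|\,\|\nabla f_1\|\,\|_{L^q}$. If the $L^4$ norms of all $\|\nabla f_i\|$ are at most $\alpha$ and those of all $\|\nabla^2f_i\|$ are at most $\beta$, then*

$$|\mathrm Ef_1f_2f_3|\le4\alpha^2\beta,\qquad|\mathrm Ee^{isf_1}-e^{-s^2\mathrm Ef_1^2/2}|\le s^2\alpha\beta.$$

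*Proof.* The first inequality is the Maurey–Pisier inequality [12]. Let $\mathcal P_s$ be the Ornstein–Uhlenbeck semigroup and $\Phi=\int_0^\infty e^{-s}\mathcal P_s\nabla f_1\,ds$. Then $\mathrm E(f_1h)=\mathrm E\langle\Phi,\nabla h\rangle$ for smooth $h$ [11]. By the Poincaré inequality, $\chi_i=\langle\Phi,\nabla f_i\rangle$ has standard deviation at most $2\alpha\beta$.

The identity $\mathrm Ef_1f_2f_3=\operatorname{cov}(\chi_2,f_3)+\operatorname{cov}(\chi_3,f_2)$ gives the third moment bound. The characteristic function satisfies $\varphi'(s)=-s\mathrm E(\chi_1e^{isf_1})$, so $|\varphi'(s)+s\varphi(s)\mathrm Ef_1^2|\le2|s|\alpha\beta$. Integration gives the last bound. ∎

For the rest of this subsection assume $p\le N\log N$. Let $g$ have rows $(\Sigma^{-1/2}\varepsilon_t)^\top$ for $t\le N$, and let $L_h$ select the rows $1-h,\dots,N-h$. Then

$$\mathcal E=N^{-1/2}L_0g\Sigma^{1/2},\qquad\mathcal X=N^{-1/2}\sum_{h\ge1}L_hg\Sigma^{1/2}\Psi_h^\top.\tag{A.4}$$

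These matrices involve finitely many linear functionals of $g$, so Lemma 2 applies to polynomials in them. The usual bound for Gaussian matrices shows that $\|\mathcal E\|+\|\mathcal X\|$ has $L^q$ norm at most $C\sqrt{\log N}$ for $q\le N$.

A *word* is a product of at most $4r_N+4$ factors from $\mathcal E,\mathcal X$ and their transposes. The empty word is the identity. Since $(\log N)^{Cr_N}=N^{o(1)}$, the product rule gives, for every word $Y$,

$$\|Y\|\prec1,\qquad\sup_{\|B\|_F\le1}\|\nabla\langle B,Y\rangle\|\prec N^{-1/2},\qquad\sup_{\|B\|_F\le1}\|\nabla^2\langle B,Y\rangle\|\prec N^{-1}.\tag{A.5}$$

Here derivatives are taken in $g$. By Lemma 2, for deterministic $B$,

$$\langle B,Y-\mathrm EY\rangle\prec N^{-1/2}\|B\|_F,\qquad\|Y-\mathrm EY\|_\infty\prec N^{-1/2}.\tag{A.6}$$

**Lemma 3.** *(a) Let $\Theta=\Theta(W)$ be a $p\times dp$ matrix function of polynomial growth. Then $N^{-1/2}\sum_t\varepsilon_t^\top\Theta\widetilde X_{t-1}$ has mean zero and variance $\mathrm E(\varepsilon_N^\top\Theta\widehat\Gamma\Theta^\top\varepsilon_N)$. Moreover,*

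$$\mathrm E(\varepsilon_N\varepsilon_N^\top\mid W)=W,\qquad\mathrm E\{(y^\top\varepsilon_N)^4\mid W\}\le3(y^\top Wy)^2.$$

*This part holds for every $p$, and also for a process started from zero.*

*(b) For $l\le r_N$, the word $Y_l=\mathcal X^\top(\mathcal E\mathcal E^\top)^l\mathcal X$ satisfies $\|\mathrm EY_l-\bar\tau_l\Gamma\|\prec N^{-1/2}$.*

*(c) For $r\le r_N$, $\|\Omega\,\mathrm EW^{r+1}-D_r\|\prec N^{-1}$. If $\gamma<\infty$ and the eigenvalue distribution of $\Sigma$ converges, then $\|\mathrm EW^r-P_r(\Sigma)\|\to0$ for each fixed $r$.*

*Proof.* (a) Changing the sign of $\varepsilon_t$ preserves the joint law, $W$, and $\widetilde X_{s-1}$ for $s\le t$. So each term has mean zero and distinct terms are uncorrelated. Exchanging $\varepsilon_t$ with $\varepsilon_N$ preserves $W$ and $\widetilde X_{t-1}$, which gives the variance. Given $W$, the vector $\mathcal Ey$ is uniform on a sphere of squared radius $y^\top Wy$. This gives the conditional moments.

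(b) Let $Q=(\mathcal E\mathcal E^\top)^l$. For $s<t$, changing the sign of $\varepsilon_t$ reverses $Q_{st}$ and preserves $\widetilde X_{s-1}$ and $\widetilde X_{t-1}$. Hence

$$\mathrm EY_l=N^{-1}\sum_t\mathrm E(Q_{tt}\widetilde X_{t-1}\widetilde X_{t-1}^\top).$$

By exchangeability and (A.6), $Q_{tt}-\bar\tau_l\prec N^{-1/2}$. Test against unit vectors and apply the Cauchy–Schwarz inequality.

(c) Gaussian integration by parts in the first factor of $W^{r+1}$ gives the Stein–Haff identity

$$\Omega\,\mathrm EW^{r+1}=\mathrm E\Big\{(1+r/N)W^r+\sum_{l=1}^rN^{-1}\operatorname{tr}(W^l)W^{r-l}\Big\}.$$

By (A.6), $N^{-1}\operatorname{tr}W^l-\bar\tau_l\prec N^{-1}$ for $l\ge1$. This proves the first claim. The second follows by induction from $\bar\tau_l\to\tau_l$ and (A.2). ∎

**Lemma 4.** *Let $u\in\mathbb R^p$ and $v\in\mathbb R^{dp}$ be columns of words, with means $\bar u$ and $\bar v$. Put $\Delta_0=\mathcal RT_0$. Then $u^\top\Delta_0v-\bar u^\top\Delta_0\bar v\prec N^{-1}$.*

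*Proof.* Call the difference $\xi$. By Lemma 3(a), $\mathrm ET_0=0$. So $\|\Delta_0\|\prec N^{-1/2}$ by (A.1) and (A.6). Using (A.5), and then (A.1) and (A.6),

$$\|\nabla\xi\|\le O_\prec(N^{-1/2})\big\{\|\Delta_0v\|+\|\Delta_0^\top u\|+\|(uv^\top-\bar u\bar v^\top)_{\mathcal S}\|_F\big\}\prec N^{-1}.$$

Thus $\xi-\mathrm E\xi\prec N^{-1}$. The mean is

$$\sum_{(i,j)\in\mathcal S}\Big[\bar u_i\operatorname{cov}(\Delta_{0,ij},v_j)+\bar v_j\operatorname{cov}(\Delta_{0,ij},u_i)+\mathrm E\{(u_i-\bar u_i)\Delta_{0,ij}(v_j-\bar v_j)\}\Big].$$

Each third moment is $O_\prec(N^{-2})$ by Lemma 2 and (A.5). Their sum is $O_\prec(N^{-1})$.

For the covariances, fix a word $Y$ and a column $b$. Since $(T_0)_{ij}$ is a centered quadratic form in $g$,

$$\operatorname{cov}\{(T_0)_{ij},Y_{kb}\}=\tfrac12\mathrm E\langle\nabla(T_0)_{ij},\nabla Y_{kb}\rangle.$$

By (A.4), $\sqrt N\,\nabla Y_{kb}$ is a sum of matrices $Re_ke_b^\top R'$ and $Re_be_k^\top R'$. The factors $R,R'$ do not depend on $k$ or $b$, and $\sum\|R\|\|R'\|\prec1$. The same holds for $(T_0)_{ij}$.

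The inner product of two such rank-one matrices is a product of two matrix entries. One of them has index $(i,b)$ or $(j,b)$. Bound the other by an operator norm, and use that a column norm is at most the operator norm. Minkowski's inequality gives nonnegative deterministic vectors $\alpha,\alpha'$ such that

$$\max_k|\operatorname{cov}\{(T_0)_{ij},Y_{kb}\}|\le N^{-1}(\alpha_i+\alpha_j'),\qquad\|\alpha\|+\|\alpha'\|\prec1.$$

Apply this to both $u$ and $v$. The covariance terms total at most

$$CN^{-1}\sum_i\sum_{j,j'\in\mathcal S_i}(|\bar u_i|+|\bar v_j|)(\alpha_i+\alpha'_{j'}).$$

Each index occurs a bounded number of times, so this is $O_\prec(N^{-1})$ by the Cauchy–Schwarz inequality. ∎

### A.2. Proof of Proposition 1

(a) The inequalities follow from (A.3), because $\mathcal K$ contains the constants. Note that

$$\inf_w\int\sigma^{-1}(u-\sigma w)^\top\nu(d\sigma)(u-\sigma w)=u^\top(\boldsymbol\Omega-\boldsymbol\Sigma^{-1})u.\tag{A.7}$$

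If this is positive, so is $\inf_wq_x(u,w)$ for every $x\in U$. Hence $\delta(u)>0$.

If $u^\top\boldsymbol\Omega_\gamma u=u^\top\boldsymbol\Sigma^{-1}u$, then $\Pi(u/\sigma)$ is the constant $w=\boldsymbol\Sigma^{-1}u$. So $u/\sigma-w$ is orthogonal to $y$ and to $xy$ for every $y\in\ell_2$. Since $P_1=\sigma$ and $P_2=\sigma^2+\tau_1\sigma$, we get $\int\sigma^jy^\top\nu(d\sigma)(u-\sigma w)=0$ for $j=0,1$. Taking $y=u$ and $y=w$ respectively gives $\int(u-\sigma w)^\top\nu(d\sigma)(u-\sigma w)=0$. So (A.7) vanishes.

(b) The bound after (2.4) gives $\delta(u)\le\gamma u^\top\boldsymbol\Omega u$. On $U$, the imaginary part of (2.3) reads $\gamma\int|\sigma m|^2|1+\sigma m|^{-2}dH=1$. For $\gamma\ge4$ this forces $|m|\le2K\gamma^{-1/2}$. Since then $F(U)=1$, we obtain

$$u^\top\boldsymbol\Omega u-\delta_J(u)\le u^\top(\boldsymbol\Sigma^{(J)})^{-1}u+C\gamma^{-1/2}\|u\|^2\qquad(u\in\mathbb R^J).\tag{A.8}$$

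Let $J\uparrow\mathbb N$. For $\gamma<4$, enlarge $C$.

(c) Put $b_j(x)=\int\sigma^j|1+\sigma m|^{-2}dH$. Multiplying (2.3) by $m$ gives $xm=\gamma-1-\gamma(b_0+\bar mb_1)$ on $U$. Hence $\gamma b_1=x$ and $\gamma b_0=\gamma-1-2x\operatorname{Re}m$.

It follows that $\iint_Ux\,\kappa_\sigma(dx)H(d\sigma)=\tau_1/\gamma=\int\sigma\,dH$. So the complement of $U$ does not contribute to $\|\cdot\|_*$. On $U$ the minimizer is $w=ub_0/b_1$, and (A.3) gives $\iota=\int_Ub_0^2b_1^{-1}f\,dx$. ∎

### A.3. Proof of Proposition 2

Entries of $T_0$ and $\widehat\Gamma$ are Gaussian quadratic forms whose matrices have operator norm $O(N^{-1})$ and rank at most $2N$. By the Hanson–Wright inequality and a union bound, the event

$$\mathcal H=\big\{\|T_0\|_\infty+\|\widehat\Gamma-\Gamma\|_\infty\le C\sqrt{\log N/N}\big\}$$

has probability tending to one. We work on $\mathcal H$.

Selection follows the argument of [5]. The Lasso tuning parameter exceeds $2\|T_0\|_\infty$, so the error $v$ in each row satisfies $\|v\|_1\le4\sqrt K\|v\|$. Then $v^\top\widehat\Gamma v\ge\|v\|^2/(2K^2)$, and the basic inequality gives $\|v\|_1=o(\lambda_N)$.

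The SCAD weights are therefore zero on $\mathcal S$ and $\lambda_N$ elsewhere. At the oracle estimator the gradient of the loss is zero on $\mathcal S$ and $o(\lambda_N)$ elsewhere. Each $\widehat\Gamma^{(\mathcal S_i)}$ is invertible, so the oracle is the unique solution. Thus $\Delta=\widehat A-A$ satisfies

$$\|\Delta\|\le C\sqrt{\log N/N},\qquad\|\Delta-\Delta_0\|\le C\log N/N,$$

and $\widehat{\mathcal S}=\mathcal S$.

For $r=0$, the claim follows from $Z_0=T_0-\Delta\widehat\Gamma$. For $r\ge1$ we have $p\le N\log N$. Substituting $\widehat{\mathcal E}=\mathcal E-\mathcal X\Delta^\top$ gives, in operator norm,

$$Z_r=T_r-\sum_{l=0}^rW^{r-l}\Delta_0Y_l-\sum_{l=0}^{r-1}T_l\Delta_0^\top T_{r-1-l}+O_\prec(N^{-1}).$$

Each entry of each summand has the form treated in Lemma 4, so the outer factors may be replaced by their means. The second sum disappears because $\mathrm ET_l=0$. By Lemma 3(b), the first becomes $D_r\Delta_0\Gamma+O_\prec(N^{-1})$. ∎

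### A.4. Proof of Proposition 3

Fix a finite union $U_0\subset U$ of compact intervals. On $U_0$, both $f$ and the densities of the $\kappa_\sigma$ lie between positive constants. For small $\eta$, partition $U_0$ into intervals $I$ with lengths in $[\eta/2,\eta]$. Constants below may depend on $U_0,J,u,c_0$, but not on $\eta$.

Let $\mathsf P_I$ be the spectral projection of $W$ for $I$. Let $\mathsf Q_I$ project onto the vectors in its range that are orthogonal to $\mathbb R^J$, and let $n_I$ be the rank of $\mathsf Q_I$. Since $n_I\ge\operatorname{rank}\mathsf P_I-|J|$, we have $n_I-1\ge c\eta N$ with probability tending to one. The projections are functions of $W$, so

$$\mathrm E\|W^{1/2}(\Omega'-\bar\Omega)u\|^2\ge\sum_I(\inf I)\big\{\mathrm E\|\mathsf Q_I\Omega'u\|^2-\mathrm E\|\mathsf Q_I\bar\Omega u\|^2\big\}.\tag{A.9}$$

*Step 1: the first term.* We have $\mathsf Q_I\Omega'u=\mathsf P_I(\Omega'u-w_I)$, where $w_I\in\mathbb R^J$ minimizes the norm of the right side. The conditional law of $\|\mathsf P_I(\Omega'u-w)\|^2$ does not depend on $O$. By Lemma 3(c), (A.6) and the method of moments,

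$$\|\mathsf P_I(\Omega'u-w)\|^2\to_p\int\kappa_\sigma(I)\,(u/\sigma-w)^\top\nu(d\sigma)(u/\sigma-w)\qquad(w\in\mathbb R^J).$$

Both sides are quadratic in $w$, and $c\eta\le\kappa_\sigma(I)\le C\eta$. So the minima converge, and $\|w_I\|\le C$ with probability tending to one. The minimum of an integral is at least the integral of the minimum. Hence

$$\sum_I(\inf I)\,\mathrm E\|\mathsf Q_I\Omega'u\|^2\ge(1-C\eta)\int_{U_0}\min_{w\in\mathbb R^J}q_x(u,w)f(x)\,dx-o(1).\tag{A.10}$$

*Step 2: an identity for the posterior mean.* We integrate by parts on the orthogonal group, as in the Schwinger–Dyson equations of [3]. Given $W$, the density of $O$ with respect to Haar measure is proportional to $\exp\{-N\operatorname{tr}(\Omega'W)/2\}$.

Put $R=\Omega'W-W\Omega'$. If $\xi$ is skew-symmetric and vanishes on $\mathbb R^J$, Haar measure is invariant under $O\mapsto e^{s\xi}O$. Differentiating at $s=0$ gives

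$$\mathrm E(\xi\Omega'u\mid W)=\tfrac N2\mathrm E\{\operatorname{tr}(\xi R)\,\Omega'u\mid W\}.$$

Let $(y_i)$ be an orthonormal basis of the range of $\mathsf Q_I$. Take $\xi=y_iy_j^\top-y_jy_i^\top$, multiply on the left by $y_j^\top$, and sum over $j\ne i$. Since $R$ is skew-symmetric, the result is

$$(n_I-1)\,\mathsf Q_I\bar\Omega u=N\,\mathrm E(\mathsf Q_IR\,\mathsf Q_I\Omega'u\mid W).\tag{A.11}$$

*Step 3: the second term.* Write $R_I=\mathsf P_IR\,\mathsf P_I$, so that $\|R_I\|\le2K\eta$. Combine (A.11) with the bounds on $n_I$ and $w_I$. The exceptional events contribute $o(1)$, because $\|\mathsf Q_I\Omega'u\|\le K\|u\|$. We obtain

$$\mathrm E\|\mathsf Q_I\bar\Omega u\|^2\le C\eta^{-2}\,\mathrm E\Big\{\|R_I\Omega'u\|^2+\sum_{a\in J}\|R_Ie_a\|^2\Big\}+o(1).$$

The matrix $\mathrm E(R_I^\top R_I\mid\Sigma')$ commutes with every orthogonal matrix that commutes with $\Sigma'$. It is therefore scalar on each eigenspace of $\Sigma'$, and its operator norm is at most its trace divided by $c_0p$. Let $(x_i,v_i)$ be the eigenpairs of $W$. Then

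$$\begin{gathered}\sum_I\mathrm E\|\mathsf Q_I\bar\Omega u\|^2\le C\beta_N(\eta)+o(1),\\ \beta_N(\eta)=\frac1p\mathrm E\sum_{|x_i-x_j|\le\eta}\frac{(x_i-x_j)^2}{\eta^2}(v_i^\top\Omega'v_j)^2.\end{gathered}\tag{A.12}$$

*Step 4: averaging over scales.* For any real $s$, the sum of $s^2/\eta^2$ over dyadic $\eta\ge|s|$ is at most $4/3$. Since $\|\Omega'\|_F^2\le K^2p$, it follows that $\sum_k\beta_N(2^{-k})\le4K^2/3$.

Insert (A.10) and (A.12) into (A.9), and average over $\eta=2^{-k}$ for $n<k\le2n$. The lower limit of the left side of (A.9) is at least

$$(1-C2^{-n})\int_{U_0}\min_{w\in\mathbb R^J}q_x(u,w)f(x)\,dx-C/n.$$

Let $n\to\infty$, and then let $U_0\uparrow U$. ∎

## Appendix B: Proof of the main results

### B.1. Proof of Theorem 1

Pass to a subsequence along which the minimax risk converges to its lower limit $R_*$.

*Step 1: the initial values.* Start the process from zero $\lceil\log^2N\rceil$ periods earlier. By (2.2), the covariance of $\widetilde X_0$ changes by $O(e^{-c\log^2N})$ in operator norm. Since $p\le N^K$ and $\Gamma\succeq cI$, the law of the sample changes by $o(1)$ in total variation, uniformly over the neighbourhood.

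The loss is bounded, and revealing the extra $o(N)$ observations can only help. We may therefore assume that $\widetilde X_0=0$.

*Step 2: the prior.* Fix $\epsilon>0$ and a finitely supported $B$ on $\mathcal S$ with $\langle G,B\rangle=1$. We take $A'=A+\vartheta N^{-1/2}B$, with $\vartheta$ in a bounded interval. Choose $h_0$ so that the terms $h>h_0$ of $\sum_h\Psi_h\Sigma\Psi_h^\top$ have total norm below $\epsilon$ throughout the neighbourhood.

By (C3), we can fix $J=\{1,\dots,n\}$, with $n\ge L$, such that for large $N$:

- $J$ contains the indices of the nonzero rows of $B$;
- $J$ contains the support of $\Psi_h^\top e_k$ for all $h\le h_0$, all nonzero columns $k$ of $B$, and all coefficient matrices supported on $\mathcal S$;
- $|(\Sigma^j)_{ia}|\le1/(2L)$ whenever $i\notin J$ and $a,j\le L$.

Round the eigenvalues of $\Sigma$ to a finite grid of mesh $\zeta$ in $[K^{-1},K]$, and call the result $\Sigma_1$. The invariant subspace $\mathcal V=\operatorname{span}\{\Sigma_1^je_a:a\in J,\,j\ge0\}$ has bounded dimension. Reassign at most $\zeta p$ eigenvalues on $\mathcal V^\perp$ so that every grid point has multiplicity at least $c_\zeta p$. Call this matrix $\Sigma_0$, and draw $\Sigma'=O\Sigma_0O^\top$ as in Proposition 3.

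If $\gamma=\infty$, make one change. Fix a large finite $\gamma_0$. Choose an invariant subspace of $\Sigma_0$ that contains $\mathcal V$, has dimension $p_0=\lfloor\gamma_0N\rfloor$, and gives each grid point multiplicity of order $p_0$. Rotate it onto the first $p_0$ coordinates while fixing $\mathbb R^J$, and let $O$ act on those coordinates only. The other innovations are independent of these and have a known law. So Proposition 3 applies to this block with ratio $\gamma_0$.

For $a\in J$, the vectors $\Sigma'^je_a$ and $\Sigma_1^je_a$ agree on $J$. The remaining part of $\Sigma'^je_a$ is bounded and uniformly oriented in a space of growing dimension, so its largest entry is $o_p(1)$. Normalized traces of fixed powers change by $O(\zeta)$. Thus, for small $\zeta$, the prior probability of $\mathcal N_N(L)$ tends to one.

After taking a diagonal subsequence, the limits required by Proposition 3 exist along a sequence $\zeta\to0$, and along a sequence $\gamma_0\to\infty$ if needed.

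*Step 3: the information.* Integrate out $O$. The score for $\vartheta$ in the mixture is the posterior mean of the conditional score, namely $N^{-1/2}\sum_t\varepsilon_t^\top\bar\Omega B\widetilde X_{t-1}$. By Lemma 3(a), the Fisher information is

$$I_N(\vartheta)=\mathrm E(\varepsilon_N^\top\bar\Omega B\widehat\Gamma B^\top\bar\Omega\varepsilon_N).$$

Only finitely many entries of $\widehat\Gamma$ enter. Given $O$, they have variance $O(1/N)$. By the choice of $J$, their means are within $C(\epsilon+\zeta)+o(1)$ of the entries of $\boldsymbol\Gamma$. The fourth moments of $B^\top\bar\Omega\varepsilon_N$ are bounded, by Lemma 3(a) and Jensen's inequality.

Write $B\boldsymbol\Gamma B^\top$ as a finite sum $\sum_ku_ku_k^\top$ with $u_k\in\mathbb R^J$. Conditioning on $W$ gives

$$\mathrm E(u_k^\top\bar\Omega W\bar\Omega u_k)=u_k^\top\Sigma_0^{-1}u_k-\mathrm E\|W^{1/2}(\Omega'-\bar\Omega)u_k\|^2.$$

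Mark the limits for $\Sigma_0$ by a superscript $\zeta$. Proposition 3, whose conclusion is trivial when $\gamma=0$, yields

$$\limsup_N\sup_\vartheta I_N(\vartheta)\le\sum_k\{u_k^\top\boldsymbol\Omega^\zeta u_k-\delta_J^\zeta(u_k)\}+C_B(\epsilon+\zeta),\tag{B.1}$$

where $C_B$ depends only on $B$, $K$ and $d$.

Let $\zeta\to0$. The $J\times J$ block of $\nu^\zeta$ converges weakly to that of $\nu$. If $0<\gamma<\infty$, then also $H^\zeta\to H$, and we claim that $m^\zeta(x)\to m(x)$ for each $x\in U$.

To prove this, take a small disc in $\mathbb C^+$ around $m(x)$ on whose boundary $z_H\ne x$. On the disc, $z_{H^\zeta}\to z_H$ uniformly. By Rouché's theorem, the equation $z_{H^\zeta}=x+iy$ has a root in the disc for all small $\zeta$ and $y>0$. By uniqueness, this root is $m^\zeta(x+iy)$. Letting $y\downarrow0$ proves the claim.

Fatou's lemma now gives $\liminf_{\zeta\to0}\delta_J^\zeta(u_k)\ge\delta_J(u_k)\ge\delta(u_k)$. If $\gamma=\infty$, use instead (A.8) with ratio $\gamma_0$, together with $u^\top(\boldsymbol\Sigma^{(J)})^{-1}u\le u^\top\boldsymbol\Sigma^{-1}u$. In all cases, a suitable choice of $\zeta$, and of $\gamma_0$, makes (B.1) at most

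$$\langle B,\mathcal I_\gamma B\rangle+(C_B+1)\epsilon.$$

*Step 4: the risk.* We use a truncated form of the van Trees argument [6]. Give $\vartheta$ a smooth compactly supported density with Fisher information at most $\epsilon$. Let $\ell$ be the derivative in $\vartheta$ of the log joint density of $\vartheta$ and the data. Then $\mathrm E\ell^2\le\sup_\vartheta I_N(\vartheta)+\epsilon$.

For any estimator, put $e=\sqrt N(\widetilde\theta-\theta)-\vartheta$. Let $\psi$ clip its argument to $[-\sqrt b,\sqrt b]$, and let $R=\mathrm E\psi(e)^2$ be the Bayes risk. Integration by parts in $\vartheta$ gives

$$\mathrm E\{\psi(e)\ell\}=\mathrm P(|e|<\sqrt b)\ge1-R/b.$$

By the Cauchy–Schwarz inequality, $R\,\mathrm E\ell^2\ge(1-R/b)^2$. Also $R\le R_N(\widetilde\theta;L,b)+o(1)$, uniformly over estimators. Letting $N\to\infty$ and then $\epsilon\to0$ gives

$$R_*\langle B,\mathcal I_\gamma B\rangle\ge(1-R_*/b)^2.$$

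The infimum of $\langle B,\mathcal I_\gamma B\rangle$ over the admissible $B$ is $1/V_\gamma$. Thus $R_*\ge V_\gamma(1-R_*/b)^2$. Either $R_*>V_\gamma$, or the right side is at least $V_\gamma(1-V_\gamma/b)^2$. ∎

### B.2. Proof of Theorem 2

Part (a) is contained in Proposition 2. Bounds involving $\widehat A$ are asserted on the event $\mathcal H$. Let $\mathcal M=\{M:\|M\|_1\le\log N\}$, and define

$$M_0^\circ=M_0+\mathcal R\Big(G-\sum_rD_rM_r\Gamma\Big),\qquad M_r^\circ=M_r\quad(r\ge1),$$

$$\Theta=\sum_rW^rM_r^\circ,\qquad V_N(M)=\mathrm E\|W^{1/2}\Theta\Gamma^{1/2}\|_F^2.$$

The function $V_N$ is a convex quadratic, and $V_N(0)=V_{\rm LS}$. In Steps 1 and 2 we assume that $p\le N\log N$.

*Step 1: deterministic weights.* By (A.1), $\|M^\circ\|_1\prec1$ on $\mathcal M$. Proposition 2 gives

$$\sup_{M\in\mathcal M}\Big|\widehat\theta(M)-\theta-\sum_r\langle M_r^\circ,T_r\rangle\Big|\prec N^{-1}.\tag{B.2}$$

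For deterministic $M\in\mathcal M$, put $\xi=\sqrt N\sum_r\langle M_r^\circ,T_r\rangle$. By Lemma 3(a), $\xi$ is centered and $\|\Theta^\top\varepsilon_N\|_1$ has $L^4$ norm at most $N^{o(1)}$. Replacing $\widehat\Gamma$ by $\Gamma$ in the variance formula therefore gives $\mathrm E\xi^2=V_N(M)+o(1)$.

By construction, $(\sum_rD_rM_r^\circ\Gamma)_{\mathcal S}=G$. So Lemma 3(c) gives $\mathrm E\operatorname{tr}(G^\top\Omega W\Theta\Gamma)=\|G\|_F^2+o(1)$. By the Cauchy–Schwarz inequality, $V_N(M)\ge K^{-3}\|G\|_F^2-o(1)$.

By (A.5), Lemma 2 applies to $\xi$ with $\alpha\prec1$ and $\beta\prec N^{-1/2}$. Hence, whenever $V_N(M)$ is bounded,

$$\sqrt N\{\widehat\theta(M)-\theta\}/V_N(M)^{1/2}\to_dN(0,1).\tag{B.3}$$

*Step 2: estimated weights.* We have $\|\widehat{\mathcal E}-\mathcal E\|\prec N^{-1/2}$. By (A.6), the differences $\widehat\Gamma-\Gamma$, $\widehat D_r-D_r$ and $\widehat\Sigma^j-\mathrm EW^j$, for $j\le2r_N+1$, are entrywise $O_\prec(N^{-1/2})$. The matrices themselves have operator norm $O_\prec(1)$.

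By (A.1), the sample version of $M^\circ$ is within $O_\prec(N^{-1/2})$ of $M^\circ$ in Frobenius norm, uniformly on $\mathcal M$. Replace it by $M^\circ$ in $\widehat V(M)$, using the operator norm bounds. Then use the entrywise bounds and $\|M^\circ\|_1\prec1$. This yields

$$\sup_{\mathcal M}|\widehat V(M)-V_N(M)|\prec N^{-1/2}.\tag{B.4}$$

Let $M^*$ solve (2.6) with $V_N$ in place of $\widehat V$. Strong convexity and (B.4) give $\|\check M-M^*\|_F\prec N^{-1/4}$.

Let $M^\dagger$ be the soft-thresholded version of $M^*$, which is deterministic. Thresholding is a contraction, and $\widehat M$ and $M^\dagger$ each have at most $N^{1/4}\log N$ nonzero entries. Hence

$$\|\widehat M-M^\dagger\|_1\prec N^{-1/8},\qquad\|M^\dagger-M^*\|_F^2\le N^{-1/4}\log N.$$

Proposition 2 gives $\max_r\|Z_r\|_\infty\prec N^{-1/2}$, so $\sqrt N\{\widehat\theta-\widehat\theta(M^\dagger)\}\to_p0$. On $\mathcal M$, the function $V_N$ has Lipschitz constant at most $N^{o(1)}$ in Frobenius norm. Therefore

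$$\widehat V=V_N(M^\dagger)+o_p(1),\qquad V_N(M^\dagger)=V_N(M^*)+o(1).$$

Since $V_N(M^*)\le V_N(0)$, part (b) follows from (B.3).

*Step 3: the case $p>N\log N$.* Now $r_N=0$, $\widehat D_0=D_0=I$ and $\mathrm EW=\Sigma$. Each entry of $T_0$, $W$ or $\widehat\Gamma$ involves only two columns of $(\mathcal E,\mathcal X)$. So the derivative and concentration bounds in (A.5)–(A.6) hold entry by entry. Together with $\|M^\circ\|_1\prec1$, this suffices for Step 1.

In Step 2, the identity $\widehat\Sigma=W-T_0\Delta^\top-\Delta T_0^\top+\Delta\widehat\Gamma\Delta^\top$ gives $\|\widehat\Sigma-\Sigma\|_\infty\prec N^{-1/2}$. Because $D_0=I$, the sample version of $M^\circ$ is within $O_\prec(N^{-1/2})$ of $M^\circ$ in $\|\cdot\|_1$. Thus (B.4) follows from entrywise bounds alone. The rest of Step 2 is unchanged.

*Step 4: the limiting variance.* Assume (C3). For matrix functions $\Phi$ with columns $\Phi_k$, put

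$$\langle\Phi,\Phi'\rangle_\Gamma=\sum_{k,l}\boldsymbol\Gamma_{kl}\langle\Phi_k,\Phi_l'\rangle_*.$$

Define a bounded map $\mathcal J$ into arrays on $\mathcal S$ by $\langle\mathcal J\Phi,B\rangle=\langle\Phi,B/\sigma\rangle_\Gamma$. Let $\boldsymbol{\mathcal R}$ be the map $\mathcal R$ built from $\boldsymbol\Gamma$.

Fix $M$ with finitely many nonzero entries, and put $\Phi=\sum_rx^rM_r$. If $\gamma=\infty$, allow only $r=0$. By Lemma 3(c) and (C3), each fixed column of $D_r$ converges in $\|\cdot\|_\infty$ to that of $\int\sigma^{-1}P_{r+1}\,d\nu$. Similarly, $\mathrm EW^j$ is bounded in operator norm and converges entrywise to $\int P_j\,d\nu$. For $\gamma=\infty$ only $D_0=I$ and $\mathrm EW=\Sigma$ are needed.

Suppose that $u$ and $v$ are bounded in $\ell_2$ and converge in $\|\cdot\|_\infty$. Then $(uv^\top)_{\mathcal S}$ converges in Frobenius norm. Indeed, its first $n$ rows converge, and by (A.1) the others have total norm at most $C\sup_{i>n}|u_i|$.

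Consequently $(\sum_rD_rM_r\Gamma)_{\mathcal S}\to\mathcal J\Phi$ in Frobenius norm. The maps $\mathcal R$ are uniformly bounded and converge row by row. Hence

$$V_N(M)\to\|\Phi+\boldsymbol{\mathcal R}(G-\mathcal J\Phi)\|_\Gamma^2.\tag{B.5}$$

This $M$ is eventually feasible in (2.6), and its penalty tends to zero. So the right side of (B.5) bounds $\limsup V_N(M^*)$. By continuity, the bound extends to every $\Phi$ of finite norm with columns in $\mathcal K$.

Take $B=\mathcal I_\gamma^{-1}G$ and $\Phi=\Pi(B/\sigma)$, with $\Pi$ applied to each column. By (A.3),

$$\mathcal J\Phi=\mathcal I_\gamma B=G,\qquad\|\Phi\|_\Gamma^2=\langle B,\mathcal I_\gamma B\rangle=V_\gamma.$$

Thus $\limsup V_N(M^*)\le V_\gamma$. It follows that $\widehat V\le V_\gamma+o_p(1)$ and

$$\limsup_N\mathrm E\min\{N(\widehat\theta-\theta)^2,b\}\le V_\gamma.\tag{B.6}$$

*Step 5: uniformity.* Suppose that the risk bound in (c) fails. Then, along a subsequence, there are $L_N\to\infty$ and points of $\mathcal N_N(L_N)$ at which the risk exceeds $V_\gamma$ by a fixed amount. These points satisfy (C1)–(C3) with $2K$ in place of $K$, and they have the same limits as $(A,\Sigma)$. The estimator does not depend on $K$, so this contradicts (B.6). ∎

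## References

[1] Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics.* **43** 1535–1567.

[2] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields.* **143** 1–40.

[3] Collins, B., Guionnet, A., and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Advances in Mathematics.* **222** 172–215.

[4] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association.* **96** 1348–1360.

[5] Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics.* **42** 819–849.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.* **1** 59–79.

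[7] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research.* **15** 2869–2909.

[8] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields.* **151** 233–264.

[9] Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Review of Financial Studies.* **30** 4349–4388.

[10] Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

[11] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

[12] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics.* **1206** 167–241.

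[13] Reed, I. S., Mallett, J. D., and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems.* **10** 853–863.

[14] Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis.* **54** 175–192.

[15] Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis.* **54** 295–309.

[16] Tan, L., Chiong, K. X., and Moon, H. R. (2018). Estimation of high-dimensional seemingly unrelated regression models. arXiv:1811.05567.

[17] Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Communications in Mathematical Physics.* **155** 71–92.

[18] Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association.* **57** 348–368.

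[19] Zhu, X. (2020). Nonconcave penalized estimation in sparse vector autoregression model. *Electronic Journal of Statistics.* **14** 1413–1448.

[20] Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics.* **36** 1509–1533.
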